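# Private Learning without a Public Littlestone Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private learners for Littlestone classes are given the class and its domain in advance. We ask what happens when the Littlestone structure is itself part of the secret data.

Hiding the class is free. Suppose each of $k$ users holds an arbitrary, possibly infinite, class of Littlestone dimension at most $d$. Under $(\varepsilon,\delta)$-differential privacy, we find a function that is locally consistent with as many of these classes as contain the best hypothesis, up to an additive $\widetilde O(d/\varepsilon)$. In the usual range of parameters our bound is optimal up to a constant, even when all the classes lie inside one public class of dimension $d$. We derive an online learner with $\widetilde O(d^{3/2}/\varepsilon)$ mistakes that is never told a class. We also derive a private empirical risk minimizer for arbitrary classes whose error is nearly linear in the dimension of the *near-optimal* hypotheses. This strengthens the recent nearly linear bound of Moran and Yan.

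Hiding the domain is exponentially expensive. A class that has dimension $d$ on the unknown support of the data can be learned privately from $2^{O(d)}$ examples, and $2^{\Omega(d)}$ can be necessary.

## 1 Introduction

A binary class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is learnable under approximate differential privacy exactly when its Littlestone dimension $d$ is finite [ALMM19, BLM20]. The sample complexity was reduced from doubly exponential to $\widetilde O(d^6)$ by Ghazi, Golowich, Kumar and Manurangsi [GGKM21], to $\widetilde O(d^5)$ by Lyu [Lyu25], and to $O(d\log d)$ by Moran and Yan [MY26]. Littlestone classes are also privately learnable online [GL21], and Lyu obtained a mistake bound of $\widetilde O(d^{9.5}\log T)$. See [San26] for later work on that model. All these results concern a public class with a global bound on its dimension.

**Who needs to know the class?** Two features of Lyu's algorithm cast doubt on this assumption. First, each "teacher" extracts a finite list of essential hypotheses from its own subclass, and this operation never consults the ambient class. Second, the lists are combined by sparse selection [BNS13, GKM20], which needs no public set of candidates. It only needs every secret list to be short.

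For public classes, Littlestone dimension takes the place of log-cardinality. Can it do so for secret ones?

> *Is private learning possible when the data only comes with a promise that some unknown part of the problem has small Littlestone dimension?*

**Hidden classes versus hidden domains.** The unknown part may be a set of hypotheses: the models a user finds acceptable, or those that nearly minimize the empirical error. It may also be a set of points, such as the support of the data. Without privacy, an empirical risk minimizer needs to know neither. To our knowledge the private question has not been studied. We find that the two cases have very different answers.

### 1.1 Our Contributions

Throughout, $d\ge1$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$. Our algorithms are private on **all** inputs, and the promises are used only for accuracy. We make no claims about running time.

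**Selection from Littlestone lists.** Say that $f:\mathcal X\to\{0,1\}$ is *$p$-consistent* with a class $\mathcal G$ if, on every set of at most $p$ points, some member of $\mathcal G$ agrees with $f$. This is the local realizability of [MY26], and Lyu's essential hypotheses satisfy it. If $\mathcal G$ is defined by constraints on at most $p$ points each, it simply means $f\in\mathcal G$.

**Theorem 1.** *For all $d,p,k\ge1$ there is an algorithm that takes $k$ arbitrary classes $\mathcal H_1,\dots,\mathcal H_k\subseteq\{0,1\}^{\mathcal X}$ and is $(\varepsilon,\delta)$-DP with respect to replacing any one class. Let $\mathrm{OPT}=\max_h|\{i:h\in\mathcal H_i\}|$. If every class has Littlestone dimension at most $d$, then with probability $1-\beta$ the output is $p$-consistent with at least*
$$\mathrm{OPT}-O\!\left(\frac{d\log(kpd/\delta)+\log(1/\beta)}{\varepsilon}\right)$$
*of the classes.*

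*Conversely, let $\mathcal X$ be infinite, $p>d$, $\delta\le(\varepsilon/100)^2$ and $k\ge d\log_2(p/\delta)/\varepsilon$. For every $(\varepsilon,\delta)$-DP algorithm there are classes of dimension at most $d$ with $\mathrm{OPT}=k$ such that the output fails to be $p$-consistent with $\Omega(d\log(p/\delta)/\varepsilon)$ of them in expectation.*

The two bounds match when $k\le\mathrm{poly}(p/\delta)$, by taking $\beta=1/k$. Each hard family of inputs lies inside a public class of dimension $d$, so secrecy costs only a constant factor. Letting $p$ grow shows that one cannot ask for exact membership in general.

Ordinary sparse selection is the case $d=1$: encode a list of $L\ge2$ items as $L$ point functions and take $p=L$. As another example, let $\mathcal H_i$ be the version space of user $i$'s examples and take $p=1$. The output is then correct on *every* example of almost $\mathrm{OPT}$ users, however many examples each user holds.

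**Online learning without a class.** In round $t$ the learner publishes $f_t$ and then receives a class $\mathcal H_t$. The round is a mistake if $f_t$ is not $p$-consistent with $\mathcal H_t$.

**Theorem 2.** *There is an online learner that is $(\varepsilon,\delta)$-DP with respect to replacing any one class and has the following guarantee. On every fixed sequence of $T$ classes of Littlestone dimension at most $d$ with a common member, with probability $1-\beta$ it makes $O\big(d^{3/2}\log^2(Tpd/(\delta\beta))/\varepsilon\big)$ mistakes.*

The setting of [Lyu25] is the special case $\mathcal H_t=\{h\in\mathcal H:h(x_t)=y_t\}$ with $p=1$.

**Local Littlestone dimension.** Now let $\mathcal H$ be any nonempty class. For a labeled sample $S$ of size $n$, let $\mathrm{err}_S(h)$ be the number of errors of $h$, and put
$$\mathrm{ex}_S(h)=\mathrm{err}_S(h)-\min_{g\in\mathcal H}\mathrm{err}_S(g),\qquad \mathcal H_{S,\Delta}=\{h\in\mathcal H:\mathrm{ex}_S(h)\le\Delta\}.$$

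**Theorem 3.** *For every $\mathcal H,d,n$ there are $\Delta=O\big((d\log(nd/\delta)+\log(1/\beta))/\varepsilon\big)$ and an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If $\mathrm{LDim}(\mathcal H_{S,\Delta})\le d$, then with probability $1-\beta$ its output $f$ satisfies $\mathrm{ex}_S(f)\le\Delta$.*

This is the rate of [MY26], with the dimension of $\mathcal H$ replaced by that of the near-optimal hypotheses. It is also an analogue of the large margin mechanism [CHS14], which pays for the logarithm of their number.

For example, take thresholds on $\mathbb Z$ with up to $s$ labels flipped. Suppose $S$ is labeled by a threshold, and some window of width $W$ contains more than $\Delta+s$ distinct sample points on each side of it. Then $\mathcal H_{S,\Delta}$ lies in a union of $O(W)$ classes of dimension $s$, so its dimension is $O(s+\log W)$ by Fact 3.1 below. Both $\mathrm{LDim}(\mathcal H)$ and $|\mathcal H_{S,\Delta}|$ are infinite, so neither earlier bound applies.

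**Empirical Littlestone dimension.** Theorem 3 measures dimension on all of $\mathcal X$. A much weaker promise measures it only on the points of $S$.

**Theorem 4.** *For every $\mathcal H,d,n$ there are $\Delta=O\big(2^{16d}(d\log(n+1)+\log(1/(\delta\beta)))/\varepsilon\big)$ and an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. If the restriction of $\mathcal H_{S,\Delta}$ to the points of $S$ has Littlestone dimension at most $d$, then with probability $1-\beta$ it outputs $h\in\mathcal H$ with $\mathrm{ex}_S(h)\le\Delta$.*

*Hence $2^{O(d)}\log(1/(\alpha\beta\delta\varepsilon))/(\alpha\varepsilon)$ examples suffice to privately learn $\mathcal H$ to error $\alpha$ under all realizable distributions on whose support $\mathcal H$ has dimension at most $d$. For thresholds on $\mathbb N$, this task needs $n=\Omega(2^{d/2})$ examples when $\alpha=\beta=1/32$, $\varepsilon=0.1$ and $\delta=c/(n^2\log n)$, where $c>0$ is an absolute constant. The lower bound also holds for improper learners.*

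In particular, for constant $\varepsilon$ and inverse-polynomial $\delta,\beta$, one proper private algorithm has excess error $o(n)$ on every sample of empirical dimension at most $\frac1{20}\log_2n$. Only the constant can be improved. Thresholds always have empirical dimension at most $\log_2(n+1)$, and they are not privately learnable.

**Discussion and open questions.** We do not determine the base of the exponential in Theorem 4. It would be interesting to know whether empirical dimension $0.99\log_2n$ is enough. We also do not know an online counterpart of that theorem.

**Technical contributions.** The layers in Section 4.1, their small witnesses, and the idea of rewarding a high layer are adapted from [MY26]. Their mechanism needs a rank function fixed before the data is seen. Our main new tool, Lemma 4.4, permits secret ranks and an arbitrarily chosen, data-dependent decomposition. The online algorithm follows the resampling scheme and potential argument of Asi, Feldman, Koren and Talwar [AFKT23], together with Lyu's view of sparse selection as sampling. Theorem 4 uses a different, geometric argument.

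## 2 Technique Overview

**Why ranks cannot be public.** Consider the functions that differ from $f$ in at most one point. This class has dimension one, and its infinitely many members may all have the same score. To sample from it, we give the center $f$ a bonus large enough to outweigh the others. But another user may hold the same kind of class centered at a neighbor of $f$, which reverses the preference. The bonuses must therefore come from the data.

We let the users vote on them. Each class $\mathcal G$ determines layers $\mathcal G^{(0)},\dots,\mathcal G^{(d)}$, where layer $r$ consists of the functions near which $\mathcal G$ retains dimension $r$. A function that $N$ users put in layer $r$ gets weight $K^re^{\eta N}$. One user changes $N$ by at most one.

**Any decomposition will do.** Infinitely many functions may have positive weight. Using a decision tree in the spirit of Lyu's decompositions, we split them into finitely many leaves, each with a center, and sample a center. The tree can change completely when one user changes.

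What saves us is that each center dominates its leaf. The functions whose weight is within a factor $K^t$ of the center's are covered by a few classes of dimension at most $t$. Any other tree of depth $m$ separates only about $m^t$ of them. For $K\gg m$, the centers of any competing tree therefore carry negligible weight outside our own centers. Taking the competing tree from a neighboring input gives privacy. Taking it from a later time gives the mistake bound.

**Hidden domains.** With a promise only on the sample, we cannot use decision trees that query other points. We instead join two hypotheses if they disagree on few sample points. A connected component of large diameter yields a deep shattered tree, so under the promise the component of an optimal hypothesis contains only good hypotheses. Its first member in a public well-order is a stable candidate, and sparse selection finishes the job.

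## 3 Preliminaries

### 3.1 Littlestone Classes

$\mathrm{LDim}(\mathcal G)$ is the largest depth of a complete binary decision tree, with nodes labeled by points of $\mathcal X$, in which every leaf is reached by a member of $\mathcal G$ [Lit88]. We set $\mathrm{LDim}(\emptyset)=-1$.

For nonempty $\mathcal G$ of finite dimension, $\mathrm{SOA}_{\mathcal G}(x)$ is a label $b$ maximizing the dimension of $\{g\in\mathcal G:g(x)=b\}$. Restricting to the opposite label strictly lowers the dimension. If all members of $\mathcal G$ agree at $x$, then $\mathrm{SOA}_{\mathcal G}$ agrees with them.

**Fact 3.1** ([BPS09, Bha21]). *In a decision tree of depth at most $m$, a class of dimension at most $t$ reaches at most $\sum_{i\le t}\binom mi\le\min\{(m+1)^t,\ 2^t(3/2)^m\}$ leaves.*

For statements about distributions, we take $\mathcal X$ countable or make the usual measurability assumptions.

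### 3.2 Differential Privacy

Neighboring inputs differ in one entry. We use three standard tools [DR14].

- *Group privacy.* Changing $g$ entries gives $\Pr[E]\le e^{g\varepsilon}(\Pr'[E]+\delta/\varepsilon)$ for every event $E$.
- *Advanced composition.* For $\varepsilon_0\le1$, a sequence of $R$ adaptive $(\varepsilon_0,\delta_0)$-DP calls is $(\varepsilon_0\sqrt{2R\ln(1/\delta')}+2R\varepsilon_0^2,\ R\delta_0+\delta')$-DP.
- *AboveThreshold.* This $\varepsilon$-DP algorithm reads up to $T$ queries of sensitivity one and stops at most once. With probability $1-\beta$, it stops only at a value at least $\theta-a$ and never passes a value above $\theta+a$. Here $\theta$ is the threshold and $a=O(\log(T/\beta)/\varepsilon)$.

### 3.3 Sampling from Nearly Equal Supports

Given a nonnegative weight function $w$, a finite set $C$ and a number $B>0$, the distribution $\mathrm{Sample}(w,C,B)$ picks from $C\cup\{\perp\}$ in proportion to weight, where $\perp$ has weight $B$. We write $w(Y)=\sum_{f\in Y}w(f)$. The next lemma extends the usual analysis of sparse selection.

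**Lemma 3.2.** *Let $\gamma\le1$ and $b\ge0$. Suppose that*
$$w\le e^{\varepsilon/2}w'+b,\qquad b|C|\le\gamma B,\qquad w'(C\setminus C')\le\gamma\,w'(C'),$$
*and that the same holds with primed and unprimed objects exchanged. Then $P=\mathrm{Sample}(w,C,B)$ and $P'=\mathrm{Sample}(w',C',B)$ satisfy $P(E)\le e^\varepsilon P'(E)+9\gamma$ for every event $E$.*

*Proof.* Let $Z=B+w(C)$ and $Z'=B+w'(C')$. The assumptions give
$$w(E\cap C)\le e^{\varepsilon/2}\big(w'(E\cap C')+\gamma w'(C')\big)+\gamma B.$$
Hence $ZP(E)\le e^{\varepsilon/2}Z'(P'(E)+\gamma)$. The symmetric inequality, applied to the whole space, gives $Z'\le e^{\varepsilon/2}(1+\gamma)Z$. Therefore $P(E)\le e^\varepsilon(1+\gamma)(P'(E)+\gamma)\le e^\varepsilon P'(E)+9\gamma$. ∎

## 4 Layers and Dominated Decompositions

**Notation.** Fix $d,p\ge1$ and let $q=p+d$. For a class $\mathcal G$, a function $f$ and a set $A\subseteq\mathcal X$, write $\mathcal G[f,A]=\{g\in\mathcal G:g|_A=f|_A\}$.

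### 4.1 Layers

**Definition 4.1.** For any class $\mathcal G$ and $0\le r\le d$, the $r$-th *layer* of $\mathcal G$ is
$$\mathcal G^{(r)}=\{f\in\{0,1\}^{\mathcal X}:\ \mathrm{LDim}(\mathcal G[f,A])\ge r\text{ whenever }|A|\le q-r\}.$$

Three facts are immediate. We have $\mathcal G\subseteq\mathcal G^{(0)}$. Every member of every layer is $p$-consistent with $\mathcal G$. Enlarging $\mathcal G$ can only enlarge each layer. We will not need the layers to be nested.

**Lemma 4.2.** *Let $\mathrm{LDim}(\mathcal G)\le d$.*

1. *$\mathrm{LDim}(\mathcal G^{(r)})\le d-r$ for every $r$.*
2. *Every function $f$ has a witness set $A(f,\mathcal G)$ of at most $(d+1)q$ points with the following property. If $A\supseteq A(f,\mathcal G)$ and $\mathrm{LDim}(\mathcal G^{(r)}[f,A])\ge t\ge0$, then $r+t\le d$ and $f\in\mathcal G^{(r+t)}$.*

*Proof.* We first show that, whenever $t\ge0$ and $|A|+t\le q-r$,
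$$\mathrm{LDim}(\mathcal G^{(r)}[f,A])\ge t\quad\Longrightarrow\quad\mathrm{LDim}(\mathcal G[f,A])\ge r+t.\tag{1}$$
Take a depth-$t$ tree shattered by $\mathcal G^{(r)}[f,A]$. Consider a leaf, the set $Y$ of points on its path, and a member $g$ that reaches it. Since $|A\cup Y|\le q-r$, the class $\mathcal G[g,A\cup Y]$ has dimension at least $r$. It is contained in $\mathcal G[f,A]$, and all its members reach this leaf. Attaching a shattered depth-$r$ tree at every leaf proves (1).

Item 1 follows by taking $A=\emptyset$ and $t=d+1-r$, which is allowed because $q\ge d+1$.

For Item 2, consider each $u\in\{0,\dots,d\}$ with $f\notin\mathcal G^{(u)}$. Choose $A_u$ with $|A_u|\le q-u$ and $\mathrm{LDim}(\mathcal G[f,A_u])<u$. Let $A(f,\mathcal G)$ be the union of these sets. Now suppose $\mathrm{LDim}(\mathcal G^{(r)}[f,A])\ge t$. Then $u=r+t$ is at most $d$ by Item 1. If $f\notin\mathcal G^{(u)}$, then (1) applies to $A_u\subseteq A$ and contradicts the choice of $A_u$. ∎

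### 4.2 Decomposing Many Classes at Once

Let $\mathcal H_1,\dots,\mathcal H_k$ have dimension at most $d$, and let $\gamma\in(0,1]$ and $\eta>0$. The following parameters do not depend on the classes:
$$M=k(d+1),\qquad m=k^2(d+1)^3q,\qquad K=M(m+1)/\gamma.$$
Define counts and weights by
$$N_r(f)=|\{i:f\in\mathcal H_i^{(r)}\}|,\qquad w(f)=\max\{K^re^{\eta N_r(f)}:\ N_r(f)\ge1\},$$
with $w(f)=0$ if $f$ lies in none of the $M$ layers. Let $A(f)=\bigcup_iA(f,\mathcal H_i)$.

**Lemma 4.3.** *There is a decision tree of depth at most $m$ with the following property. Every leaf reached by a function of positive weight has a* center *$f$, which itself reaches the leaf, such that all points of $A(f)$ are queried on the path to the leaf.*

*Proof.* We build the tree from the root. Let $Q$ be the set of functions reaching the current node. If $Q$ meets no layer, make the node a leaf. Otherwise choose a layer $\mathcal F$ that meets $Q$, and let $f=\mathrm{SOA}_{\mathcal F\cap Q}$. All members of $\mathcal F\cap Q$ agree on the points queried so far, so $f\in Q$.

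Query the points of $A(f)$ one at a time. If all answers agree with $f$, make a leaf with center $f$. At the first answer that disagrees, start the construction afresh at the resulting node.

Each restart strictly lowers the dimension of $\mathcal F\cap Q$ for the chosen layer. The sum of $\mathrm{LDim}(\mathcal F\cap Q)+1$ over all layers starts at no more than $k(d+1)^2$, and it is positive whenever a layer is chosen. So a path contains at most $k(d+1)^2$ blocks of queries, each of length at most $k(d+1)q$. ∎

Fix any such tree, and let $C$ be the set of its centers of positive weight. Call a set of functions *separated* if some decision tree of depth at most $m$ sends its members to distinct leaves. In particular $C$ is separated. By Fact 3.1 and Item 1 of Lemma 4.2,
$$|C|\le M(m+1)^d\le\gamma K^d.\tag{2}$$

**The key lemma.** Although the tree involved arbitrary choices, no other shallow tree can find much weight that it missed.

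**Lemma 4.4.** *Every function $g$ satisfies $w(g)\le w(C)$. Every separated set $Y$ satisfies $w(Y\setminus C)\le\gamma\,w(C)$.*

*Proof.* Let $w(g)>0$, and let $f$ be the center of the leaf of $g$. Put
$$\mathcal F_{i,r}=\mathcal H_i^{(r)}[f,A(f)],\qquad t_{i,r}=\mathrm{LDim}(\mathcal F_{i,r}).$$
Let $r$ attain the maximum defining $w(g)$, and let $I=\{i:g\in\mathcal H_i^{(r)}\}$, which is nonempty. For $i\in I$ we have $g\in\mathcal F_{i,r}$. Item 2 of Lemma 4.2 with $t=0$ then gives $f\in\mathcal F_{i,r}$. In particular $f\in C$.

Suppose $g\ne f$. Each of these classes has two distinct members, so $t=\min_{i\in I}t_{i,r}$ is at least one. Item 2 now gives $f\in\mathcal H_i^{(r+t)}$ for every $i\in I$. Thus $N_{r+t}(f)\ge N_r(g)$, and $w(f)\ge K^tw(g)$. This proves the first assertion.

It also shows that every $g\ne f$ of positive weight in this leaf can be assigned a pair $(i,r)$ with
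$$g\in\mathcal F_{i,r},\qquad t_{i,r}\ge1,\qquad w(g)\le K^{-t_{i,r}}w(f).$$
By Fact 3.1, a separated set $Y$ contains at most $(m+1)^{t_{i,r}}$ members of $\mathcal F_{i,r}$. The members of $Y\setminus C$ in this leaf therefore weigh at most
$$w(f)\sum_{(i,r):\,t_{i,r}\ge1}\Big(\frac{m+1}K\Big)^{t_{i,r}}\le w(f)\,\frac{M(m+1)}K=\gamma\,w(f).$$
Summing over the leaves completes the proof. ∎

## 5 Private Selection from Littlestone Lists

**Algorithm $\mathrm{Select}(\mathcal H_1,\dots,\mathcal H_k)$**, with parameters $d,p,\varepsilon,\gamma$:

1. Replace every class of dimension greater than $d$ by $\emptyset$. Call the other classes *retained*.
2. Form $w$ and $C$ as in Section 4.2, with $\eta=\varepsilon/4$.
3. Return a draw from $\mathrm{Sample}(w,C,B)$, where $B=2K^{2d}$.

### 5.1 Privacy and Utility

We prove privacy for a wider notion of neighbors than Theorem 1 needs. Call two $k$-tuples of classes *adjacent* if their counts after Step 1 satisfy $|N_r(f)-N'_r(f)|\le2$ for all $r$ and $f$.

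**Lemma 5.1.** *$\mathrm{Select}$ is $(\varepsilon,9\gamma)$-DP with respect to adjacent tuples.*

*Proof.* We check the conditions of Lemma 3.2 with $b=2K^d$. Suppose $w(f)>0$, and let $r$ attain it. If $N'_r(f)\ge1$, then $w(f)\le e^{2\eta}w'(f)$. Otherwise $N_r(f)\le2$, and $w(f)\le e^{2\eta}K^d\le b$. This gives the first condition. The second follows from (2). The third is Lemma 4.4 for the primed tuple, applied to the separated set $C$. The exchanged conditions follow by symmetry. ∎

**Lemma 5.2.** *Let $\Delta=\lceil\eta^{-1}\ln(3K^{2d}/\beta)\rceil$. Suppose some function lies in $s\ge\Delta$ retained classes. Then with probability $1-\beta$, the output is a function that is $p$-consistent with more than $s-\Delta$ retained classes.*

*Proof.* By Lemma 4.4, $w(C)\ge e^{\eta s}$. A center that is $p$-consistent with at most $s-\Delta$ retained classes has weight at most $K^de^{\eta(s-\Delta)}$. By (2) and $s\ge\Delta$, these centers and $\perp$ together weigh at most $3K^{2d}e^{\eta(s-\Delta)}\le\beta e^{\eta s}$. ∎

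Replacing one class changes each count by at most one. Taking $\gamma=\delta/9$ gives $\ln K=O(\log(kpd/\delta))$ and proves the upper bound of Theorem 1. The claim is vacuous when $\mathrm{OPT}<\Delta$, and $\perp$ may be replaced by a fixed function.

### 5.2 The Lower Bound

We use two applications of the standard group-privacy method. Identify functions with subsets of $\mathcal X$. The sets of size at most $d$ form a class of dimension $d$. Say that a user is *served* if the output is $p$-consistent with her class.

**The term $d\log(1/\delta)$.** Let $\mathcal G$ consist of all sets of size at most $d$, and put $g=\lfloor\ln(1/\delta)/(4\varepsilon)\rfloor\ge1$. Draw $x_1,\dots,x_d$ independently and uniformly from a set of $L$ points. For each $a\in[d]$, a group of $g$ users holds $\{h\in\mathcal G:x_a\in h\}$. All other users hold $\mathcal G$. Every class contains $\{x_1,\dots,x_d\}$.

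Since $p>d$, an output that serves group $a$ has at most $d$ elements and contains $x_a$. If that group's classes are replaced by $\mathcal G$, the output is independent of $x_a$, and this event has probability at most $d/L$. On the original input its probability is therefore at most $\delta^{-1/4}(d/L+\delta/\varepsilon)$, which is below $1/2$ for large $L$. So at least $dg/2$ users are unserved in expectation.

**The term $d\log p$.** We may assume $d\log_2p\ge10$, since otherwise the previous bound dominates. Take $d$ disjoint blocks of $p$ points. Let $\mathcal G$ consist of the $p^d$ sets formed by choosing one point from each block.

A function that is $p$-consistent with a subclass of $\mathcal G$ belongs to that subclass. Indeed, it has exactly one point in each block and none elsewhere, and its $d$ points identify it.

Put $u=\lfloor(d\log_2p)/10\rfloor$ and $g=\lceil1/\varepsilon\rceil$. Form $\mathcal G_1,\dots,\mathcal G_u$ by keeping each member of $\mathcal G$ in each of them independently with probability $1/32$. For each $a\in[u]$, a group of $g$ users holds $\mathcal G_a$. All other users hold $\mathcal G$.

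By the same replacement argument, group $a$ is served with probability at most $e^2(1/32+\delta/\varepsilon)\le1/4$. The classes have no common member with probability at most $\exp(-p^d32^{-u})\le e^{-32}$. Hence, on some input with a common member, at least $ug/2$ users are unserved in expectation.

The assumption on $k$ leaves room for either construction. The larger of the two bounds is $\Omega(d\log(p/\delta)/\varepsilon)$, which completes the proof of Theorem 1. ∎

## 6 DP-ERM under a Local Promise

### 6.1 Hidden Subclasses

Here the "users" are the sublevel sets of the empirical error. Changing one example can change all of them, but the old and new sets interleave, like the teachers' classes in [GGKM21, Lyu25].

*Proof of Theorem 3.* For $j\in\mathbb Z$ let $\mathcal V_j(S)=\{h\in\mathcal H:\mathrm{err}_S(h)\le j\}$. Run $\mathrm{Select}(\mathcal V_0(S),\dots,\mathcal V_n(S))$ with $p=n$ and $\gamma=\delta/9$. Replace $\perp$ by a fixed member of $\mathcal H$, and take $\Delta$ from Lemma 5.2.

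**Privacy.** For neighboring $S,S'$ we have $\mathcal V_{j-1}(S)\subseteq\mathcal V_j(S')\subseteq\mathcal V_{j+1}(S)$. The count $N_r(f)$ is the number of $j\in\{0,\dots,n\}$ that lie in both
$$\{j:\mathrm{LDim}(\mathcal V_j)\le d\}\qquad\text{and}\qquad\{j:f\in\mathcal V_j^{(r)}\}.$$
The first set is closed downward and the second is closed upward. By interleaving, each changes in at most one element. The two tuples are therefore adjacent, and Lemma 5.1 applies.

**Utility.** Let $e^*$ be the optimal error. If $e^*+\Delta\ge n$, every output is acceptable. Otherwise the retained classes are $\mathcal V_0,\dots,\mathcal V_J$ for some $J\ge e^*+\Delta$, and an optimal hypothesis lies in $J-e^*+1$ of them. A function $f$ that is $n$-consistent with $\mathcal V_j$ has $\mathrm{err}_S(f)\le j$. So Lemma 5.2 gives, with probability $1-\beta$,
$$J-\mathrm{err}_S(f)+1>J-e^*+1-\Delta.\qquad∎$$

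**Remark.** The output is always $n$-consistent with $\mathcal H$. If $\mathcal H$ has VC dimension $v<n$, so does the class of all such functions. The usual generalization bounds therefore apply.

### 6.2 Hidden Domains

Let $\mathrm{dist}_S(g,h)$ be the number of positions of $S$ at which $g$ and $h$ disagree. A *$t$-chain* is a finite sequence in $\mathcal H$ whose consecutive members are at distance at most $t$. Put $D=2^{16d+5}$.

**Lemma 6.1.** *Let $t\ge1$. If the members of a $t$-chain, restricted to the points of $S$, form a class of dimension at most $d$, then its endpoints are at distance less than $Dt$.*

*Proof.* Suppose the endpoints are at distance at least $32^\ell t$, where $\ell\ge0$ is an integer. We arrange subchains in a complete binary tree of depth $\ell$, so that a subchain at depth $i$ has endpoints at distance at least $\rho_i=32^{\ell-i}t$. The root holds the whole chain.

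Consider a subchain at depth $i<\ell$, with endpoints $g$ and $h$. Walk from $g$ to the first member at distance at least $\rho_{i+1}$ from $g$. This piece is one child, and all its members are within $\rho_{i+1}+t\le\rho_i/16$ of $g$. Define the other child in the same way from $h$.

Next, label each internal node independently with the point $x$ at a uniformly random position where its endpoints $g,h$ disagree. The edge to the child built from $g$ gets label $g(x)$, and the other edge gets label $h(x)$. Any fixed member of a child follows the edge to that child with probability at least $15/16$.

Fix one member of each leaf's subchain. It belongs to all the ancestors' subchains, so it reaches its own leaf with probability at least $(15/16)^\ell$. For some choice of labels, at least $(15/8)^\ell$ leaves are therefore reached. Fact 3.1 gives $(15/8)^\ell\le2^d(3/2)^\ell$, so $\ell\le3.2d$. Hence the distance is less than $32^{3.2d+1}t=Dt$. ∎

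Fix a public well-order of $\mathcal H$. The *$t$-component* of $h$ is the set of hypotheses joined to $h$ by $t$-chains. Let $\mathrm{First}_t(S)$ consist of the first member of each $t$-component. This way of naming clusters is the elder rule from persistent homology.

A $t$-chain for $S'$ is a $(t+1)$-chain for any neighbor $S$. Thus $\mathrm{First}_{t+1}(S)\subseteq\mathrm{First}_t(S')$, and the same holds for $S'=S$.

*Proof of Theorem 4.* Put $\eta=\varepsilon/4$ and $\gamma=\delta/9$, and let
$$B=2(n+1)^d/\gamma,\qquad\kappa=\lceil\eta^{-1}\ln(B/\beta)\rceil,\qquad\Delta=(D+2)\kappa.$$

**The algorithm.** For $j\in[\kappa]$, define the list
$$\mathcal L_j(S)=\{h\in\mathrm{First}_j(S):\ \mathrm{ex}_S(h)\le D\kappa+2(\kappa-j)\}.$$
Discard every list with more than $(n+1)^d$ members. Let $C$ be the union of the remaining lists, and let $N(h)$ count those that contain $h$. Set $w(h)=e^{\eta N(h)}$ on $C$ and $w=0$ elsewhere. Return a draw from $\mathrm{Sample}(w,C,B)$, replacing $\perp$ by a fixed member of $\mathcal H$.

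**Privacy.** The lists shrink as $j$ grows, so $|C|\le(n+1)^d$. Excess error has sensitivity at most two, so $\mathcal L_{j+1}(S)\subseteq\mathcal L_j(S')$ for neighbors $S,S'$. The lists containing a given $h$ form a prefix, and so do the discarded lists. Each prefix changes in length by at most one, so $N(h)$ changes by at most two. Lemma 3.2 now applies with $b=2$. Its third condition is trivial, because $w'$ vanishes outside $C'$.

**Utility.** Every list lies in $\mathcal H_{S,\Delta}$, and its members label $S$ in distinct ways. Under the promise, Fact 3.1 shows that no list is discarded.

Let $h^*$ be optimal. We claim that every member of its $\kappa$-component is at distance less than $D\kappa$ from $h^*$. Otherwise, follow a $\kappa$-chain from $h^*$ until it first reaches distance at least $D\kappa$. All members of this chain are within $(D+1)\kappa$ of $h^*$, so they lie in $\mathcal H_{S,\Delta}$. This contradicts Lemma 6.1.

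The first member of that component thus belongs to all $\kappa$ lists. Hence $\Pr[\perp]\le Be^{-\eta\kappa}\le\beta$, and every other outcome has excess error at most $\Delta$.

For the PAC statement, $\mathcal H$ has VC dimension at most $d$ on the support of the distribution. The relative VC bound says that, once $n\ge O((d\log(2/\alpha)+\log(1/\beta))/\alpha)$, with probability $1-\beta$ every $h\in\mathcal H$ with at most $\alpha n/2$ sample errors has true error at most $\alpha$. It remains to make $\Delta\le\alpha n/2$, which gives the stated sample size after halving $\beta$.

**The lower bound.** We use [ALMM19, Theorem 1]: for some absolute $c>0$, no $(0.1,\,c/(n^2\log n))$-DP algorithm with $n$ examples learns thresholds on $\mathbb N$ with $\alpha=\beta=1/16$, even improperly.

Thresholds have dimension at most $d$ on any set of $2^d$ points. Suppose a private learner achieves $\alpha=\beta=1/32$ on all distributions with such supports, and that $2^d\ge C_0n^2$ for a large constant $C_0$.

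Take an arbitrary realizable distribution $\mu$. Draw a pool of $2^d$ examples from $\mu$, and run the learner on $n$ independent uniform draws from the pool. With probability at least $0.9$, no position of the pool is drawn twice. Conditioned on this, the learner's input is distributed as $\mu^n$, and the rest of the pool is independent of its output. If the output has $\mu$-error above $1/16$, then by a Chernoff bound its error on the pool exceeds $1/32$ with probability at least $0.9$.

So, on input from $\mu^n$, the learner has error above $1/16$ with probability at most $(1/32)/0.81<1/16$. This contradicts the cited theorem, and hence $2^d<C_0n^2$. ∎

## 7 Private Online Learning with Hidden Classes

We now prove Theorem 2. Let $P_t$ be the output distribution of $\mathrm{Select}$ on $\mathcal H_1,\dots,\mathcal H_t$, padded with empty classes to length $k=T$. Write $w_t$ and $C_t$ for its weights and centers. Take $\gamma=\delta/(100T)$, which fixes $K$ and $B$ for all $t$. Put
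$$R=\big\lceil8\big(\log_{4/3}(2B)+\ln(2/\beta)\big)\big\rceil,\qquad\varepsilon_0=\frac{\varepsilon}{8\sqrt{R\ln(2/\delta)}}.$$
Every call to $\mathrm{Select}$ uses privacy parameter $\varepsilon_0$, so $\eta=\varepsilon_0/4$.

**The algorithm.** The learner runs in at most $R$ phases. A phase that begins after round $t$ draws $f\sim P_t$ and publishes it in each round. If $f=\perp$, the learner publishes a fixed function and counts every round as a mistake.

A fresh $(\varepsilon/2)$-DP AboveThreshold instance monitors the number of mistakes within the phase, and the phase ends when it stops. Its threshold is $2/\eta+a$, where $a=O(\log(T/\beta)/\varepsilon)$ is its accuracy at failure probability $\beta/(2T)$. If $R$ phases end, the learner publishes a fixed function from then on.

### 7.1 Privacy Analysis

Include the draws and the phase boundaries in the transcript. We replace one class in two steps.

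First replace it only in the input of the monitors. For a fixed transcript, just one monitor sees this class, so the probability of the transcript changes by a factor of at most $e^{\varepsilon/2}$.

Then replace it in the input of $\mathrm{Select}$, holding the monitors' input fixed. There are at most $\min(R,T)$ adaptive calls. By Lemma 5.1 and advanced composition with $\delta'=\delta/2$, this step costs $(\varepsilon/2,\,0.59\delta)$. Since $0.59\,e^{1/2}<1$, the two steps together give $(\varepsilon,\delta)$-DP.

### 7.2 Utility Analysis

Fix a sequence satisfying the promise, and define the potential
$$\Phi_t=e^{-\eta t}\big(B+w_t(C_t)\big).$$
We have $\Phi_0=B$. The classes have a common member, so Lemma 4.4 gives $\Phi_t\ge1$ for all $t$. The centers keep changing, but the next claim shows that new centers hardly affect the potential.

**Claim 7.1.** *For $t\le t'$, let $\ell(f)$ be the number of mistakes of $f$ in rounds $t+1,\dots,t'$, with $\ell(\perp)=t'-t$. Then*
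$$\Phi_{t'}\le\Phi_t\Big(\mathbb E_{f\sim P_t}\big[e^{-\eta\ell(f)}\big]+\gamma\Big).$$
*In particular, $\Phi_{t'}\le(1+\gamma)\Phi_t$.*

*Proof.* Each count $N_r(f)$ grows by at most $t'-t-\ell(f)$. Treating counts that start at zero separately, we get
$$e^{-\eta(t'-t)}w_{t'}(f)\le e^{-\eta\ell(f)}w_t(f)+K^d.$$
Sum this over $f\in C_{t'}$. That set is separated, so $w_t(C_{t'}\setminus C_t)\le\gamma w_t(C_t)$ by Lemma 4.4. Also $K^d|C_{t'}|\le\gamma B$ by (2). Hence
$$e^{-\eta(t'-t)}w_{t'}(C_{t'})\le\sum_{f\in C_t}e^{-\eta\ell(f)}w_t(f)+\gamma\big(B+w_t(C_t)\big).$$
Add $e^{-\eta(t'-t)}B$ to both sides and multiply by $e^{-\eta t}$. ∎

**Bounding the number of phases.** Consider a phase that begins after round $t$. Let $t^+$ be the first later time with $\Phi_{t^+}<\frac34\Phi_t$, or $T+1$ if there is none. Because the sequence is fixed, $t^+$ depends only on $t$.

Call the phase *lucky* if its draw makes fewer than $2/\eta$ mistakes in rounds $t+1,\dots,t^+-1$. By Claim 7.1 with $t'=t^+-1$, this has probability at least $\frac34-\gamma-e^{-2}\ge\frac12$, conditioned on the past.

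With probability $1-\beta/2$, all monitors are accurate. In that case a lucky phase cannot end before round $t^+$. A completed lucky phase thus multiplies the potential by at most $\frac34(1+\gamma)$, and any phase multiplies it by at most $1+\gamma$. Since $(1+\gamma)^T\le2$ and the potential stays at least one, at most $\log_{4/3}(2B)<R/4$ lucky phases are completed.

By Azuma's inequality, the probability that $R$ phases begin and at most $R/4$ of them are lucky is at most $e^{-R/8}\le\beta/2$. So with probability $1-\beta$, the monitors are accurate and fewer than $R$ phases end.

**Completing the proof.** Each phase then contains at most $2/\eta+2a+1$ mistakes. With $L=\log(Tpd/(\delta\beta))$ we have $R=O(dL)$, so the total number of mistakes is
$$O\!\left(\frac{R^{3/2}\sqrt{\log(1/\delta)}+R\log(T/\beta)}{\varepsilon}\right)=O\!\left(\frac{d^{3/2}L^2}{\varepsilon}\right).\qquad∎$$
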